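# The Optimal Trade-off between Regret and Constraint Violation in Adversarial Combinatorial Bandits with Switching Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—Resource allocation often requires choosing several arms at once, paying for each change of choice, and respecting limits on cumulative usage. Huang, Liu and Xu modeled this as an adversarial semi-bandit problem with switching cost and anytime cumulative constraints. They stated an $O(T^{2/3})$ regret bound and an $O(\sqrt T)$ high-probability violation bound. We improve both quantities and determine their optimal trade-off. For $d$ arms, switching cost $\lambda$, a long enough horizon $T$ and any budget $V\ge 40d^2$, our algorithm keeps every violation at most $V$, at all times and on every sample path. Its regret is $O\big((\lambda d)^{1/3}(T/\ln T)^{2/3}+\lambda dT/V\big)$. No Slater condition is needed, and the bound depends neither on the number of constraints nor on the size of a super-arm. In particular, regret $O((T/\ln T)^{2/3})$ is compatible with violation $O(T^{1/3}\ln^{2/3}T)$. We prove a lower bound that matches up to a universal constant when $\lambda\le\ln^2T$, $V\ge40\lambda d^2$ and at most half of the arms are played at a time.**

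## I. Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly chooses an arm and sees only the reward of that arm. It is judged by its regret against the best fixed policy. In the adversarial version, the rewards follow no statistical model.

Three extensions arise together in networked systems. In **combinatorial bandits**, several arms are played in each slot. With **switching costs**, every change of action is charged. Under **arm selection constraints**, the cumulative play counts must satisfy linear inequalities, such as fairness quotas or energy budgets. The last two requirements conflict: long runs of one action save switches, but they push the counts away from their targets.

Huang, Liu and Xu [1] combined the three extensions and proposed B-FTRL, which samples one super-arm per block of time. Gan [2] has since shown that such blocking is suboptimal for ordinary bandits, with one play and no constraints. There the minimax regret is of order $(T/\ln T)^{2/3}$. Gan's algorithm pays for its estimation variance through short detours toward arms that look better. A binding constraint can forbid exactly this movement.

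We show that the improved rate survives arbitrary constraints, and we find its exact price in violation. Our algorithm, R-FTRL (Repaying Follow-the-Regularized-Leader), takes weighted comparisons, random rotations and detours from [2]. It adds three ingredients.

- *Repayment.* Every play borrowed by a detour is returned in the next block. The remaining gain measures only the fluctuation of the reward gaps. An optimistic update makes this gain sufficient.
- *Scheduling.* Each block realizes prescribed play counts, so sampling errors do not accumulate.
- *A truncated regularizer.* Full curvature is used only where the competing arms cannot be observed together.

## II. Related Work

**Adversarial Bandits** Without switching costs the minimax regret grows as $\sqrt T$ [3]. Square-root (Tsallis) regularization gives the best dependence on the number of arms [4]. We use the optimistic form of FTRL from [5].

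**Combinatorial Semi-Bandits** Zimmert, Luo and Wei [6] introduced a hybrid regularizer that is curved near both $0$ and $1$, and B-FTRL is built on it. Our regularizer shares this feature.

**Bandits with Switching Cost** Dekel et al. [7] proved a lower bound of order $T^{2/3}/\ln T$, and blocking attains $O(T^{2/3})$ [8]. Gan [2] closed this gap for single plays. For semi-bandits that play $m$ arms and pay $\lambda/m$ per replaced arm, Dong and Tan [9] give an upper bound with leading term $\tilde O((\lambda md)^{1/3}T^{2/3})$. They also state a lower bound $\tilde\Omega((\lambda d)^{1/3}T^{2/3})$. None of these works has constraints.

**Bandits with Arm Selection Constraints** Fairness quotas for stochastic bandits were studied in [10], [11]. With switching costs, Steiger et al. [12] obtained $O(T^{3/4})$ regret for stochastic rewards. Yu and Neely [13] obtained constant violation in online convex optimization, using fractional actions, full information and a Slater condition. The closest result to ours is [1, Theorem 1].

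## III. Problem Formulation

### A. Model

Fix $1\le m<d$. Let $\mathcal P=\{x\in[0,1]^d:\sum_ix_i=m\}$. The super-arms are the $0/1$ vectors in $\mathcal P$. In slot $t$ the learner plays a super-arm $X_t$.

**Reward:** An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[-1,1]^d$. The learner earns $\langle X_t,\ell_t\rangle$ and observes $\ell_{t,i}$ for each played arm $i$.

**Switching Cost:** The learner pays $H(X_t,X_{t-1})\in[0,\lambda\mathbb 1\{X_t\ne X_{t-1}\}]$, where $\lambda\ge1$ and $X_0=X_1$.

**Constraints:** Vectors $w^1,\dots,w^K\in[-1,1]^d$ are known, as are $T$ and $\lambda$. We assume only that $\mathcal X=\{x\in\mathcal P:\langle x,w^k\rangle\le0\ \forall k\}$ is nonempty.

To allow *at most* $m$ arms per slot, add $m$ dummy arms with zero rewards and zero constraint coefficients. This replaces $d$ by $d+m\le2d$ in the upper bounds. Our lower-bound proofs cover both versions directly.

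### B. Regret

Let $x^*$ maximize $\sum_t\langle x,\ell_t\rangle$ over $\mathcal X$. As in [1], the regret and the violations are

$$\mathbf{REG}(T)=\mathbb E\sum_{t=1}^T\big(\langle x^*-X_t,\ell_t\rangle+H(X_t,X_{t-1})\big),\qquad V_t^k=\sum_{\tau\le t}\langle X_\tau,w^k\rangle .$$

Define

$$R_T=(\lambda d)^{1/3}(T/\ln T)^{2/3},\qquad V^*=\lambda dT/R_T=(\lambda d)^{2/3}T^{1/3}\ln^{2/3}T .$$

Throughout, we assume that $T\ge2$ and

$$Z:=\lfloor T^{1/24}\rfloor\ge400\,\lambda d^2\ln^2T. \tag{1}$$

This holds once $T\ge C(\lambda d^2)^{25}$. In all formal statements and proofs, $C$, $c$ and the constants in $O(\cdot)$ are universal.

## IV. Algorithm

Given a violation budget $V\ge40d^2$, set

$$B=\Big\lceil\frac{\lambda ZT}{R_T}\Big\rceil,\quad N=\Big\lceil \frac TB\Big\rceil,\quad\eta=\frac{B\sqrt d}{R_T},\quad W=Z^3,\quad\theta=Z^{-2},\quad s=\Big\lfloor\frac V{40d}\Big\rfloor .$$

With $\Gamma=\lambda Z^2\ln^2T$, substitution and (1) give

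$$Z^8\le B\le T,\quad \lambda ZN\le2R_T,\quad \eta B\le\frac{4\Gamma}{\sqrt d},\quad \Gamma\le\frac{W}{400d^2},\quad 10\eta d\le\frac\theta W. \tag{2}$$

We pad the horizon with zero rewards to $N$ blocks of length $B$. This can only increase the regret. Let $g_n$ be the average reward vector in block $n$, and put $g_{N+1}=0$. The *count* of a sequence of super-arms is their sum.

We use three scheduling facts.

- **S1** [14, Theorem 1]: A deterministic online rule rounds any sequence $Bx_1,Bx_2,\dots$ with $x_n\in\mathcal P$ to integer vectors $y_n\in B\mathcal P$. Each $y_{n,i}$ is the floor or ceiling of $Bx_{n,i}$, and $\|\sum_{\nu\le n}(y_\nu-Bx_\nu)\|_\infty\le(d-1)/2$ for all $n$.
- **S2** ([15] for rational $x$, and [14, Proposition 1] in general): For every $x\in\mathcal P$ and every finite length, there is a sequence of super-arms such that each prefix, of length $t$, has count within $1$ of $tx$ in every coordinate.
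- **S3** (proved in the Appendix): Let $f\in B'\mathcal P$ be an integer vector and let $s\ge d$. There is a sequence of $B'$ super-arms with count $f$ and at most $B'/s+2d^2$ constant runs. Each of its prefixes, of length $t$, has count within $6s$ of $tf/B'$ in every coordinate.

**Regularizer:** Let $\psi(u)=\sqrt{u(1-u)}$ and $\Phi(x)=\sum_i\psi(x_i)$. Define

$$\Psi(x)=\min\{\Phi(x),3\sqrt d\}+\frac{\Phi(x)}{\sqrt d},\qquad x(a)=\arg\max_{x\in\mathcal X}\{\eta\langle x,a\rangle+\Psi(x)\}.$$

The function $\Psi$ is strictly concave, with values in $[0,4\sqrt d]$. From the estimates $\hat g_n$ defined below, form $\hat G_n=\sum_{\nu\le n}\hat g_\nu$, with $\hat g_0=\hat G_0=0$. The leader of block $n$ is

$$x_n=x(\hat G_{n-1}+\hat g_{n-1}).$$

**Arm types:** Put $v_{n,i}=\min\{x_{n,i},1-x_{n,i}\}$. Arm $i$ is *low* if $x_{n,i}<\theta/d$, *high* if $x_{n,i}>1-\theta/d$, and *active* if $v_{n,i}>\theta$. Define

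$$\phi_{n,i}=\min\{1,(v_{n,i}/\theta-1)_+\},\qquad \omega_n^{ij}=\phi_{n,i}\phi_{n,j}.$$

If $V<T^{1/4}$, we instead declare every arm inactive and set $\phi\equiv0$. The *reference arm* $j_n$ maximizes $v_{n,i}$.

The block is *thin* if it has exactly $m-1$ high arms. In that case the other arms have total mass at most $1+\theta$, so $\sum_i\psi(x_{n,i})^2\le1+2\theta$. By Cauchy–Schwarz,

$$\Phi(x_n)\le2\sqrt d\quad\text{in a thin block.} \tag{3}$$

A super-arm is *admissible* if it contains every high arm and no low arm. Let $F$ be the set of arms that are neither high nor low, and let $r$ be $m$ minus the number of high arms. Then $|\sum_{i\in F}x_{n,i}-r|\le\theta$, so the existence of an active arm forces $1\le r\le|F|-1$.

For distinct active arms $i,j$ we can therefore fix admissible super-arms $A^{ij}\ni i$ and $A^{ji}\ni j$ that differ only by exchanging $i$ and $j$. If the block is not thin, then $r\ge2$, and some admissible super-arm contains both arms.

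**Probes:** Each active arm $i\ne j_n$ is compared with $j=j_n$. It receives $\lceil Zx_{n,i}\rceil$ probes in a thin block and one probe otherwise.

A probe consists of $2Z$ consecutive windows of $W$ slots. The $r$-th window on either side of its center has weight $\beta_r\propto1/(2r-1)$, where $\sum_{r=1}^Z\beta_r=1$. Let $M_i^+$ and $M_i^-$ be the weighted sums of arm $i$'s window averages on the right and on the left.

- In a block that is not thin, play an admissible super-arm containing $i$ and $j$ throughout. Output $\frac12(M_i^++M_i^--M_j^+-M_j^-)$.
- In a thin block, a fresh fair coin assigns $A^{ij}$ to one side and $A^{ji}$ to the other. Output $M_i^+-M_j^-$ or $M_i^--M_j^+$ accordingly.

**Detours:** Each ordered pair $(i,j)$ of distinct active arms receives a segment of $W$ slots in which $A^{ij}$ is planned. After observing $\ell_{\tau,i}$ in its first slot $\tau$, trigger a detour with probability $\omega_n^{ij}(1-\ell_{\tau,i})/2$. A detour plays $A^{ji}$ in the next $U$ slots, where $U$ is uniform on $\{0,\dots,W-1\}$.

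The *debt* $z_n$ is the actual count of block $n$ minus its planned count, with $z_0=0$.

**Plan:** Let the probes and detour segments have total length $B_0$ and planned count $o_n$. The *filler* is the sequence given by S3 for

$$f_n=y_n-z_{n-1}-o_n,\qquad B'=B-B_0 .$$

The plan lists the filler, then the probes, then the detour segments. It is played under an independent, uniformly random cyclic rotation of the block. A detour segment that the rotation splits across the two ends of the block is never triggered.

There are at most $2Z$ probes, so

$$B_0\le5Z^5,\qquad \|z_n\|_1\le2d^2W\le Z^4. \tag{4}$$

**Reward estimate:** Let $b_{n,i}$ be the reward of arm $i$ at the first position of the unrotated filler that contains it. If $f_{n,i}=0$, set $b_{n,i}=1$. For active $i\ne j_n$, let $\hat g_{n,i}$ be the average output of its probes. For every other $i$, let $\hat g_{n,i}=b_{n,i}-b_{n,j_n}$. Thus $\|\hat g_n\|_\infty\le2$.

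> **Algorithm 1** R-FTRL
>
> **Input:** $\mathcal X,T,\lambda,V$. **Initialization:** $\hat G_0=\hat g_0=z_0=0$.
>
> **for** block $n=1,\dots,N$ **do**
> 1. Compute $x_n$ and round $Bx_n$ to $y_n$ by S1.
> 2. Build the plan, whose count is $y_n-z_{n-1}$.
> 3. Play the rotated plan, with its detours.
> 4. Record $z_n$ and $\hat g_n$, and update $\hat G_n$.

## V. Regret Analysis

### A. Main results

**Theorem 1.** *Under (1), R-FTRL with $V=V^*$ satisfies*

$$\mathbf{REG}(T)\le C(\lambda d)^{1/3}\Big(\frac T{\ln T}\Big)^{2/3},$$

*and on every sample path*

$$\max_{k,\,t\le T}V_t^k\le(\lambda d)^{2/3}T^{1/3}\ln^{2/3}T .$$

We compare this with [1]. **Regret:** The bound improves on $O(T^{2/3})$ by a factor $\ln^{2/3}T$. For every $m$ and every constraint system, it has the order that [2] proves optimal for one play and no constraints. **Constraint Violation:** The exponent falls from $1/2$ to $1/3$, and the bound holds with certainty at all times.

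The gain over B-FTRL is in fact larger. The $O(\sqrt T)$ argument in [1] treats the slots as independent, although a block repeats one sample. Take $d=2$, exactly one play per slot, and constraints $\pm(1,-1)$. Then $V_T^1$ is a sum of block lengths with independent fair signs, and its standard deviation is of order $T^{2/3}$.

The next two theorems describe the whole trade-off.

**Theorem 2.** *Under (1), for every $V\ge40d^2$, R-FTRL satisfies $\max_{k,t}V_t^k\le V$ on every sample path, and*

$$\mathbf{REG}(T)\le C\Big(R_T+\frac{\lambda dT}V\Big).$$

**Theorem 3.** *Assume (1), $m\le d/2$, $\lambda\le\ln^2T$, $V\ge\lambda d$ and $H(X,X')=\lambda\mathbb 1\{X\ne X'\}$. Suppose that, on every instance, an algorithm has $\max_{k,t}V_t^k\le V$ with probability at least $1/2$. Then on some instance*

$$\mathbf{REG}(T)\ge c\Big(R_T+\frac{\lambda dT}V\Big).$$

In this range, the regret in Theorem 1 is optimal, and so is its violation among algorithms with that regret. Table I lists three points of the trade-off.

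**TABLE I. Violation budget versus minimax regret (fixed $d,m,\lambda$ with $m\le d/2$)**

| Budget $V$ | Minimax regret |
|---|---|
| $T^{1/4}$ | $\Theta(T^{3/4})$ |
| $T^{1/3}$ | $\Theta(T^{2/3})$ |
| $T^{1/3}\ln^{2/3}T$ or larger | $\Theta((T/\ln T)^{2/3})$ |

Two variants restore the in-expectation clause of [1, Theorem 1] and exploit a Slater point when one exists.

**Corollary 1.** *Assume (1).*

*(a) A variant of R-FTRL has regret $O(R_T)$ and $\mathbb E[V_T^k]\le0$ for all $k$. For every $\delta\in(0,1)$, with probability at least $1-\delta$ it has $\max_{k,t}V_t^k\le V^*+dT^{1/3}\sqrt{\ln(2d/\delta)}$.*

*(b) Suppose that some $x^\circ\in\mathcal P$ has $\langle x^\circ,w^k\rangle\le-\mu<0$ for all $k$. Then a variant has regret $O(R_T+(m+\lambda)V^*/\mu)$ and satisfies $V_t^k\le(d-\mu t)_+$ for all $k,t$ on every sample path.*

### B. Proofs

Index the slots of block $n$ by $\tau\in\mathbb Z/B\mathbb Z$, and let $a_\tau=\frac1W\sum_{u=0}^{W-1}\ell_{\tau+u}$. Define the mean gap and the variance of the windowed gap by

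$$\Delta_n^{ij}=g_{n,i}-g_{n,j},\qquad S_n^{ij}=\frac1B\sum_\tau\big(a_{\tau,i}-a_{\tau,j}-\Delta_n^{ij}\big)^2 .$$

The fluctuation of the gaps within and between blocks is measured by

$$Q_n=\sum_{i<j}\omega_n^{ij}\Big(S_n^{ij}+(\Delta_{n+1}^{ij}-\Delta_n^{ij})^2\Big).$$

We split the reward regret as

$$\underbrace{\mathbb E\sum_nB\langle x^*-x_n,g_n\rangle}_{\mathbf{REG}^{\rm learning}}+\underbrace{\mathbb E\Big[\sum_nB\langle x_n,g_n\rangle-\sum_t\langle X_t,\ell_t\rangle\Big]}_{\mathbf{REG}^{\rm execution}} .$$

The following lemmas are proved in the Appendix.

**Lemma 1.** *The leaders satisfy $\|x_{n+1}-x_n\|_\infty\le6\eta d$. Every filler exists, that is, $f_n\in B'\mathcal P$. Moreover, $f_{n,i}=0$ only if $i$ is low and $x_{n,i}<1/B$.*

**Lemma 2.** *On every sample path, $\max_{k,t}V_t^k\le V$, and each block has at most $B/s+5Z$ switches.*

**Lemma 3.** $\mathbf{REG}^{\rm execution}\le3d^2N-\frac W8\,\mathbb E\sum_nQ_n$.

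**Lemma 4.** $\mathbf{REG}^{\rm learning}\le O(R_T+T/V)+\frac W8\,\mathbb E\sum_nQ_n$.

*Proof of Theorems 1 and 2.* Lemma 2 gives the violation bound. When Lemmas 3 and 4 are added, the terms in $Q_n$ cancel, and $d^2N=O(R_T)$ by (1) and (2). Since $s\ge V/(80d)$ and $NB\le2T$, the switching cost is at most

$$\lambda N(B/s+5Z)\le160\lambda dT/V+10R_T .$$

This proves Theorem 2. Taking $V=V^*$ gives Theorem 1. ∎

*Proof of Corollary 1.* (a) Take $V=V^*$ and trigger no detours in the last two blocks. Replace S1 by systematic sampling, so that $y_n\in B\mathcal P$ is a floor-or-ceiling rounding with conditional mean $Bx_n$.

The regret proofs use only the floor-or-ceiling property, and they apply after conditioning on $y_n$. The missing detours change Lemma 3 by $O(d^2W)=O(R_T)$.

Since $z_{N-1}=0$, the first $N-1$ blocks have count $\sum_{n<N}y_n$. Each slot of block $N$ has conditional mean $x_N$. Hence $\mathbb E[V_T^k]\le0$.

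By the maximal Azuma–Hoeffding inequality and a union bound over the arms, with probability at least $1-\delta$,

$$\max_n\Big\|\sum_{\nu\le n}(y_\nu-Bx_\nu)\Big\|_1\le d\sqrt{N\ln(2d/\delta)} .$$

Use this in place of S1 in the proof of Lemma 2, and note that $N\le T^{2/3}$.

(b) Play the sequence S2 for $x^\circ$ during the first $\lceil(V^*+d)/\mu\rceil$ slots. There $V_t^k\le d-\mu t$, and each slot adds at most $2m+\lambda$ to the regret. If any slots remain, every $V_t^k$ is now at most $-V^*$. Run Theorem 1 from this point, padding the rewards with zeros. ∎

## VI. Lower Bounds

We prove Theorem 3 with one family of instances for each term. Both arguments use only $\|X_t\|_1\le m$.

### A. The term $\lambda dT/V$

If $V>T/18$, this term is $O(R_T)$. So assume $V\le T/18$.

Set all rewards to $1$. For each $S\subseteq\{1,\dots,d\}$, impose the constraint $w^S=\mathbf 1_S-\frac{|S|}d\mathbf 1$. The point $\frac md\mathbf 1$ is feasible, so the benchmark is $mT$ and the realized regret is nonnegative.

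Consider a path whose violations are all at most $V$. Since $w^{S^c}=-w^S$, we have $|V_t^S|\le V$ for all $S$ and $t$. If the path makes fewer than $mT/2$ pulls, its regret is at least $T/2\ge\lambda dT/(2V)$.

Otherwise, cut time greedily into intervals, each with more than $8V$ and at most $8V+m\le9V$ pulls. There are at least $\lfloor mT/(18V)\rfloor\ge mT/(36V)$ of them.

Let $S$ be the set of arms pulled in one such interval. Over the interval, $V_t^S$ grows by the number of pulls times $1-|S|/d$. This growth is at most $2V$, so $|S|>3d/4$. The interval therefore contains at least $\frac{3d}{4m}-1\ge\frac d{4m}$ switches.

In both cases the path has regret at least $\lambda dT/(144V)$. Such paths have probability at least $1/2$, so $\mathbf{REG}(T)\ge\lambda dT/(288V)$.

### B. The term $R_T$

For $m=\lambda=1$ this bound is due to Gan [2]. We adapt the random walk of [7] to a learner that can observe several arms together. No constraints are imposed.

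Let $D=\lfloor\log_2T\rfloor+1$, and let $p(t)$ be $t$ minus the largest power of two that divides $t$. As shown in [7], iterating $p$ from any $t\le T$ reaches $0$ within $D$ steps, and each slot lies in at most $D$ of the intervals $(p(t),t]$. Define $Y_0=0$ and $Y_t=Y_{p(t)}+\mathcal N(0,1/D)$ with independent increments. Then $\operatorname{Var}Y_t\le1$.

Give $m-1$ *sure* arms the constant reward $1$. Call the other $d'=d-m+1$ arms *candidates*, and put $\gamma=(\lambda d'/(TD^2))^{1/3}\le1$. Under the law $\mathbb P_i$, candidate $j$ has latent value

$$Y_t+\zeta_{t,j}+\gamma\mathbb 1\{j=i\},$$

where the $\zeta_{t,j}$ are independent standard Gaussians. Its reward is $1/2$ if this value is positive and $0$ otherwise. Under $\mathbb P_0$, no candidate is shifted.

Let $R=\gamma T/100$. Then $R\ge cR_T$ and $R\ge\lambda$. We may assume that the algorithm has regret at most $R$ on every reward sequence, since otherwise we are done.

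Let $\nu_t$ be the number of candidates played in slot $t$, and let $\Sigma$ be the number of switches. Under $\mathbb P_0$, given the walk and the past, all candidates have the same mean reward, which is at most $1/2$. Comparing with the sure arms plus one fixed candidate gives

$$\lambda\,\mathbb E_0\Sigma+\tfrac12\,\mathbb E_0\sum_t(\nu_t-1)_+\le R. \tag{5}$$

Fix $i$. Let $I_t^i$ indicate that $i$ is the only candidate played in slot $t$, with $I_0^i=0$. We enlarge the transcript by the learner's random seed, the latent values of the played candidates, and a value $Y_t'$. This value is $Y_t$ under $\mathbb P_0$ and $Y_t+\gamma I_t^i$ under $\mathbb P_i$.

Given the past transcript, $Y_t'-Y_{p(t)}'$ is Gaussian with variance $1/D$. Its mean is $0$ under $\mathbb P_0$ and $\gamma(I_t^i-I_{p(t)}^i)$ under $\mathbb P_i$. Given also $Y'_t$, the observed latent values have the same law under both measures, unless $i$ is played with another candidate. In that case one unit-variance coordinate is shifted by $\gamma$. By the chain rule, the divergence of the two transcript laws is

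$$\mathrm{KL}_i=\frac{\gamma^2}2\,\mathbb E_0\sum_t\Big(D\,\mathbb 1\{I_t^i\ne I^i_{p(t)}\}+\mathbb 1\{X_{t,i}=1,\ \nu_t\ge2\}\Big).$$

Together, the sequences $I^i$ change value at most $2\Sigma+1$ times, and each change lies in at most $D$ intervals $(p(t),t]$. Also $\nu_t\mathbb 1\{\nu_t\ge2\}\le2(\nu_t-1)_+$. Using (5) and $\lambda\le D^2$, we get

$$\sum_i\mathrm{KL}_i\le\frac{\gamma^2}2\Big(D^2\Big(\frac{2R}\lambda+1\Big)+4R\Big)\le\frac{7\gamma^2D^2R}{2\lambda}\le\frac{d'}8 .$$

By Pinsker's inequality, the total variation distances average at most $1/4$. Since $\sum_iI_t^i\le1$ and $d'\ge2$, some $i$ has $\mathbb E_i\sum_tI_t^i\le3T/4$.

Under this $\mathbb P_i$, compare with the sure arms plus $i$, and condition on the walk and the past. The regret of a slot is nonnegative. If $I_t^i=0$, it is at least $\frac12\big(G(Y_t+\gamma)-G(Y_t)\big)$, where $G$ is the standard Gaussian distribution function. This also covers $\nu_t\ge2$, where the regret is at least $1/2$.

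The last expression is at least $c\gamma$ when $|Y_t|\le4$, and that event fails with probability at most $1/16$. The expected regret is therefore at least $c\gamma T(\frac14-\frac1{16})$, which is of order $R_T$. Some fixed reward sequence attains this bound. ∎

## VII. Conclusion

In the range covered by Theorems 2 and 3, the minimax regret under an anytime violation budget $V$ is $\Theta\big((\lambda d)^{1/3}(T/\ln T)^{2/3}+\lambda dT/V\big)$.

The result concerns known, long horizons. The threshold (1) is polynomial in $\lambda d$ but far beyond practical sizes, and we have not optimized it. The lower bound on the second term uses $2^d$ constraints. Its exact dependence on $d$ when there are few constraints remains open.

## Appendix

We write $\mathbb E_n$ for expectation given $y_n$ and the history before block $n$.

### Proof of Lemma 1

We begin with a stability estimate. Let $x=x(a)$ and $x'=x(a+\delta)$. Suppose that $h_i>0$ and $\psi(u_i)^3\le h_i$ for every $u$ on the segment $[x,x']$. Take $\kappa=\sqrt d$, or $\kappa=1$ if $\Phi\le3\sqrt d$ on that segment.

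Compare both maximizers with their midpoint, and use $\psi''=-1/(4\psi^3)$. This gives

$$\frac\eta2\langle x'-x,\delta\rangle\ge2\Psi\Big(\frac{x+x'}2\Big)-\Psi(x)-\Psi(x')\ge\frac1{16\kappa}\sum_i\frac{(x_i'-x_i)^2}{h_i}. \tag{6}$$

Since $\langle x'-x,\mathbf 1\rangle=0$, Cauchy–Schwarz yields, for every real $b$,

$$\langle x'-x,\delta\rangle\le8\eta\kappa\sum_ih_i(\delta_i-b)^2. \tag{7}$$

Taking $h_i=1/8$ and $\kappa=\sqrt d$ in (6) gives

$$\|x'-x\|_\infty\le\eta d\,\|\delta\|_\infty. \tag{8}$$

Consecutive leaders correspond to $\delta=2\hat g_n-\hat g_{n-1}$, which proves the first claim.

The entries of $f_n$ are integers that sum to $mB'$. A low or high arm was inactive in block $n-1$, because $\theta/d+6\eta d\le\theta$. Hence it has no debt. By admissibility, $f_{n,i}=y_{n,i}\in[0,B']$ for a low arm, and $f_{n,i}=y_{n,i}-B_0\in(0,B']$ for a high arm.

For any other arm, $y_{n,i}$ is at distance at least $B\theta/d-1$ from both $0$ and $B$. By (1), (2) and (4), this distance exceeds $B_0+\|z_{n-1}\|_1$. Thus $0<f_{n,i}\le B'$.

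Finally, $f_{n,i}=0$ requires a low arm with $y_{n,i}=0$, and then $Bx_{n,i}<1$. ∎

### Proof of Lemma 2

Let $E=6dZ^5$ if $V\ge T^{1/4}$, and $E=0$ otherwise. Then $\|z_{n-1}\|_1+dB_0\le E$ and $8E\le V/2$.

We have $\|f_n-B'x_n\|_1\le d+E$. By S3, every prefix of the unrotated plan, of length $t$, has count within $6sd+d+2E$ of $tx_n$ in $\ell_1$ norm. A prefix of the rotated plan is a signed sum of at most three such prefixes. The detours of the current block add at most $E$.

The completed blocks have total count $\sum_{\nu<n}y_\nu+z_{n-1}$. By S1, this is within $d^2/2+E$ of $B\sum_{\nu<n}x_\nu$. Writing $n(\tau)$ for the block of slot $\tau$, we obtain

$$\Big\|\sum_{\tau\le t}(X_\tau-x_{n(\tau)})\Big\|_1\le18sd+3d+\frac{d^2}2+8E\le V .$$

Every leader is feasible and $\|w^k\|_\infty\le1$, so $V_t^k\le V$.

The filler has at most $B/s+2d^2$ runs, the probes at most $4Z$, and the detour segments at most $3d^2$. The rotation adds at most one run. The total is at most $B/s+5Z$. ∎

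### Proof of Lemma 3

The rotation is uniform, so the plan of block $n$ has conditional mean reward $\langle y_n-z_{n-1},g_n\rangle$. Let $e_n$ be the extra reward caused by the detours. Since $z_0=g_{N+1}=0$,

$$\mathbb E\sum_t\langle X_t,\ell_t\rangle=\mathbb E\sum_n\Big(\langle y_n,g_n\rangle+e_n-\langle z_n,g_{n+1}\rangle\Big). \tag{9}$$

Also $\langle y_n,g_n\rangle\ge B\langle x_n,g_n\rangle-d$.

Fix a pair $i<j$, drop its superscripts, and put $q_\tau=\ell_{\tau,i}-\ell_{\tau,j}$. A triggered detour for $(i,j)$ with first slot $\tau$ contributes $-\sum_{u=1}^U(q_{\tau+u}-\Delta_{n+1})$ to $e_n-\langle z_n,g_{n+1}\rangle$. For $(j,i)$ the sign is reversed. The number $\Delta_{n+1}$ is deterministic because the adversary is oblivious.

Each contribution has absolute value at most $4W$, and a segment is split with probability at most $W/B$. Treating split segments as if they could be triggered cyclically therefore changes the pair's expectation by at most $8W^2/B\le1$.

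Each first slot is uniform, and $\mathbb P(U\ge u)=1-u/W$. With $\rho(u)=\frac1B\sum_\tau q_\tau q_{\tau+u}$, the two cyclic expectations add up to

$$\frac{\omega_n}2\sum_{u=1}^{W-1}\Big(1-\frac uW\Big)\big(\rho(u)-\Delta_n\Delta_{n+1}\big).$$

Expanding the square of a window average gives

$$\sum_{u=1}^{W-1}\Big(1-\frac uW\Big)\rho(u)=\frac W2(S_n+\Delta_n^2)-\frac{\rho(0)}2 .$$

The weights $1-u/W$ sum to $(W-1)/2$, and both $\rho(0)$ and $|\Delta_n\Delta_{n+1}|$ are at most $4$. So the pair's true conditional contribution is at least

$$\frac{W\omega_n}4\big(S_n+\Delta_n^2-\Delta_n\Delta_{n+1}\big)-3\ \ge\ \frac{W\omega_n}8\big(S_n+(\Delta_{n+1}-\Delta_n)^2\big)+\frac{W\omega_n}8\big(\Delta_n^2-\Delta_{n+1}^2\big)-3 .$$

This also holds if one of the two arms is inactive, since then $\omega_n=0$.

By Lemma 1 and (2), $|\omega_n-\omega_{n-1}|\le12\eta d/\theta\le2/W$. Summation by parts, with $\Delta_{N+1}=0$, gives

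$$\sum_n\omega_n(\Delta_n^2-\Delta_{n+1}^2)\ge-8N/W .$$

The pair therefore contributes its share of $\frac W8\mathbb E\sum_nQ_n$, less at most $4N$. Summing over pairs in (9) proves the lemma. ∎

### Proof of Lemma 4

*Bias.* Let $\tilde g_{n,i}=g_{n,i}$ if $f_{n,i}>0$, and $\tilde g_{n,i}=1$ otherwise. The uniform rotation gives $\mathbb E_nb_{n,i}=\tilde g_{n,i}$. It also gives each probe of arm $i$ the mean $\Delta_n^{ij_n}$.

Active arms appear in the filler, so $\mathbb E_n\hat g_n=\tilde g_n-\tilde g_{n,j_n}\mathbf 1$. Since $\tilde g_n\ge g_n$ and $x^*\ge0$, Lemma 1 yields

$$\langle x^*-x_n,g_n\rangle\le\mathbb E_n\langle x^*-x_n,\hat g_n\rangle+2d/B. \tag{10}$$

*Variance.* Put $\xi_{n,i}=\hat g_{n,i}-\Delta_n^{ij_n}$. Let $i\ne j=j_n$ be active. We claim that

$$\mathbb E_n\xi_{n,i}^2\le S_n^{ij}+\mathbb 1\{\text{block }n\text{ is thin}\}\,\frac{144}{Zx_{n,i}\ln^2Z}. \tag{11}$$

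The symmetric output $\frac12(M_i^++M_i^--M_j^+-M_j^-)$ is a convex combination of values $a_{\tau,i}-a_{\tau,j}$, each at a uniformly distributed $\tau$. So is its average over the probes. By Jensen's inequality, its mean squared distance from $\Delta_n^{ij}$ is at most $S_n^{ij}$.

In a thin block, a probe with center $\tau$ outputs the symmetric value plus an independent fair sign times

$$\sum_{r=1}^Z\beta_r\big(\bar a_{\tau+(r-1)W}-\bar a_{\tau-rW}\big),\qquad \bar a_\tau=\frac{a_{\tau,i}+a_{\tau,j}}2 .$$

This is a cyclic convolution of $\bar a$. At frequency $\vartheta$, its multiplier has modulus $2\,|\sum_r\beta_r\sin((2r-1)\vartheta W/2)|$.

The classical bound $|\sum_{r\le L}\sin(r\alpha)/r|\le2$ holds for all $L$ and $\alpha$. Subtracting the even terms gives $|\sum_{r\le Z}\sin((2r-1)\alpha)/(2r-1)|\le3$. As $\sum_{r\le Z}1/(2r-1)\ge\frac12\ln Z$, the multiplier has modulus at most $12/\ln Z$.

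Since $|\bar a_\tau|\le1$, Parseval's identity bounds the mean square of the extra term by $144/\ln^2Z$. The signs are independent of one another and of the rotation, so all cross terms involving them vanish. Averaging over $\lceil Zx_{n,i}\rceil$ probes proves (11).

*Optimistic update.* We follow the argument of [5]. Let $x_n'=x(\hat G_n)$, $\delta_n=\hat g_n-\hat g_{n-1}$ and $P_n=\max_{x\in\mathcal X}\{\langle x,\hat G_n\rangle+\Psi(x)/\eta\}$. The optimality of $x_n$ gives

$$P_n\le P_{n-1}+\langle x_n,\hat g_n\rangle+\langle x_n'-x_n,\delta_n\rangle .$$

Summing over $n$, we obtain

$$\sum_n\langle x^*-x_n,\hat g_n\rangle\le\frac{4\sqrt d}\eta+\sum_n\langle x_n'-x_n,\delta_n\rangle. \tag{12}$$

By (7), the term $n=1$ on the right is at most $4\eta d^{3/2}$.

Let $\kappa_n=1$ for a thin block and $\kappa_n=\sqrt d$ otherwise. Define

$$\|u\|_n^2=\kappa_n\sum_i\big(\psi(x_{n,i})^3+\theta\big)u_i^2,\qquad \pi_{n,i}=\Delta_{n+1}^{ij_n}-\Delta_n^{ij_n}.$$

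For $n\ge2$, (8) and (2) show that each point of $[x_n,x_n']$ is within $\theta$ of both $x_n$ and $x_{n-1}$ in every coordinate. The function $\psi^3$ is $1$-Lipschitz, so (7) applies with

$$h_i=\min\{\psi(x_{n,i})^3,\psi(x_{n-1,i})^3\}+\theta .$$

Also $|\psi(u)-\psi(u')|\le\sqrt{|u-u'|}$. If either of the blocks $n-1$ and $n$ is thin, then (3) gives $\Phi\le2\sqrt d+d\sqrt\theta\le3\sqrt d$ on the segment. We may therefore take $\kappa=\min\{\kappa_{n-1},\kappa_n\}$.

The vectors $\delta_n$ and $\xi_n-\xi_{n-1}+\pi_{n-1}$ differ by a multiple of $\mathbf 1$. Hence

$$\langle x_n'-x_n,\delta_n\rangle\le24\eta\big(\|\xi_n\|_n^2+\|\xi_{n-1}\|_{n-1}^2+\|\pi_{n-1}\|_{n-1}^2\big).$$

Put $\Lambda_n=2\|\xi_n\|_n^2+\|\pi_n\|_n^2$. Combining (10), (12) and (2), and using $dN+\Gamma d=O(R_T)$, we get

$$\mathbf{REG}^{\rm learning}\le O(R_T)+\frac{96\,\Gamma}{\sqrt d}\,\mathbb E\sum_n\Lambda_n. \tag{13}$$

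All coordinates of $\xi_n$ and $\pi_n$ lie in $[-4,4]$, and both vectors vanish at $j_n$.

*The case $V<T^{1/4}$.* Here we use only $\Lambda_n=O(d^{3/2})$. The last term of (13) is then $O(\Gamma dN)$. By (2),

$$\Gamma dN\le\frac{Z^2R_T}{\lambda d}\le T^{1/12}\,T^{2/3}\le\frac TV .$$

*The case $V\ge T^{1/4}$.* If $\phi_{n,i}<1$, then $\psi(x_{n,i})^3\le v_{n,i}<2\theta$. If $\phi_{n,i}=1$, then $\omega_n^{ij_n}=1$ by the choice of $j_n$. In a thin block, (3) gives

$$\sum_{i\text{ active}}\frac{\psi(x_{n,i})^3}{x_{n,i}}\le\Phi(x_n)\le2\sqrt d .$$

Together with (11), these facts yield

$$\mathbb E_n\Lambda_n\le\sqrt d\,\Big(144d\theta+2Q_n+\frac{576}{Z\ln^2Z}\Big).$$

By (1) and (2), $192\,\Gamma\le W/8$ and $\Gamma d\theta\le Z$. Since $\ln T\le25\ln Z$, we also have $\Gamma/(Z\ln^2Z)=O(\lambda Z)$. The last term of (13) is thus at most $\frac W8\mathbb E\sum_nQ_n+O(\lambda ZN)$, and $\lambda ZN\le2R_T$. ∎

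### Scheduling Rule S3

We first apply McNaughton's wrap-around rule [16]. Write $f_1$ copies of label $1$, then $f_2$ copies of label $2$, and so on, cyclically into $B'$ cells. Each cell receives $m$ distinct labels, and the contents change at no more than $d$ places. Hence $f=\sum_{j=1}^db_jA_j$ for super-arms $A_j$ and nonnegative integers $b_j$ that sum to $B'$.

Write $b_j=sq_j+r_j$ with $0\le r_j<s$, and let $q=\sum_jq_j$. Apply S2 with length $q$ to $\sum_jq_jA_j/q$. The cited constructions round each prefix count to a floor or a ceiling, so the total count is exactly $\sum_jq_jA_j$. Repeat each super-arm $s$ times. The resulting *coarse* sequence has length $sq$, and its prefix counts are within $s$ of proportional. It is empty if $q=0$.

Now play $d$ stages. Stage $p$ continues the coarse sequence up to position $\lfloor psq/d\rfloor$. It then plays each $A_j$ for $\lfloor pr_j/d\rfloor-\lfloor(p-1)r_j/d\rfloor$ slots. The total count is $f$, and there are at most $q+d+d^2\le B'/s+2d^2$ runs.

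At any time $t$ in stage $p$, there is an $\alpha\in[(p-1)/d,p/d]$ such that the number of coarse slots used is within $1$ of $\alpha sq$. The used part of each remainder $r_j$ is within $r_j/d+1$ of $\alpha r_j$, and these errors sum to at most $s+d$.

Each coordinate of the count is therefore within $2s+d+1$ of $\alpha f_i$, while $t$ is within $s+d+1$ of $\alpha B'$. The deviation from $tf_i/B'$ is at most $3s+2d+2\le6s$. ∎
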